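# Tight Error Exponents for Top-$k$ Preservation in Large-Scale Categorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A table too large for one model call can be categorized in chunks: each chunk reports its $r$ most frequent categories, and a reducer adds the counts and returns the top $k$. Xie et al. (2026) bound the failure probability of this procedure by requiring every chunk to retain every leading category. Their exponent depends on the chunk size $n$, and their bound worsens as chunks are added. We determine the worst-case exponent in terms of the total size $N$. Let $\Delta$ be the support gap at rank $k$, and let the $k$-th support be bounded below. With enough chunks, the exponent is $\Theta(N\Delta^2)$ for $r=k$ and $\Theta\big(N\Delta^2(\Delta+\sqrt{\ln n/n})\big)$ for $r>k$. The upper bounds do not depend on the number of categories. They hold for every gap under random tie-breaking, and for every tie rule above a gap of order $1/n$, a restriction that is necessary. Thus one extra candidate per chunk can raise the failure probability from nearly zero to a constant. We also give an explicit bound that is never weaker than the earlier one. On a published test population where the earlier bound is vacuous, it certifies failure probability below $10^{-30}$.

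## 1 Introduction

Many analyses begin by asking which themes dominate a text column. An analyst with 32,000 complaints may want the five most common issues, although a model can read only 1,000 complaints at once. The TADA system of Xie et al. (2026) shuffles the rows, keeps $r\ge k$ candidate categories per chunk, and merges the lists. Its supporting theorem treats an idealized version with fixed labels and exact counts. For $B$ chunks of size at least $n$ and category supports $p_1\ge\dots\ge p_C$, it states

$$
\Pr(\widehat T_k\ne T_k)\le B(C-r)\sum_{i=1}^k\exp\!\Big(-\frac{n(p_i-p_{r+1})^2}{2}\Big). \tag{1}
$$

Here $T_k$ is the true top-$k$ set and $\widehat T_k$ is the reducer's output. Sharpening this guarantee raises two challenges.

The first challenge is to use all the chunks together. Bound (1) treats one dropped leader in one chunk as a failure. In the complaint example, the fifth issue may be dropped often and still win, because its rivals are dropped more often. When $r=k$, bound (1) needs $n$ of order at least $\Delta^{-2}$, where $\Delta=p_k-p_{k+1}$, however much data is available.

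The second challenge is the retention budget. Bound (1) always improves with $r$, but the simulations of Xie et al. show that recovery can decline as $r$ grows. It was not known how large this effect can be.

We address both by studying the difference between the retained counts of a leader and a rival. Exchanging their counts within a chunk shows that truncation favors the leader. A Brascamp–Lieb inequality then accumulates this advantage over the dependent chunks. We make three contributions.

**1. An explicit strengthening.** Theorem 1 implies (1) under the same assumptions and accounts for the number of chunks that must go wrong.

**2. Tight exponents.** Theorems 2 and 3 determine the worst-case exponent up to constant factors, including its logarithm. For $r=k$, it suffices that the whole table, rather than each chunk, has order $\Delta^{-2}$ rows.

**3. The cost of extra candidates and of fixed ties.** For small gaps, $r>k$ has a worst-case exponent smaller than that of $r=k$ by a factor of order $\sqrt{n/\ln n}$. Below a gap of order $1/n$, a fixed tie rule can make the procedure inconsistent.

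## 2 Related Work

### 2.1 Distributed and Sampled Top-$k$ Queries

The closest result is Theorem 1 of Xie et al. (2026), stated above as (1). We keep its model and its reducer. Those authors also observe non-monotone recovery and attribute it to truncated counts in their example.

Threshold algorithms make further accesses to local lists to obtain exact or probabilistic guarantees (Fagin et al., 2003; Theobald et al., 2004). Cohen et al. (2006) and Hübschle-Schneider et al. (2015) identify frequent items from samples. These works analyze procedures other than a single sum of truncated lists.

### 2.2 Aggregating Truncated Lists

Amiraz et al. (2021) show that voting over local top-$L$ lists recovers the support of a sparse Gaussian mean even when individual machines fail. Garg et al. (2019) derive large-deviation rates for approval voting through pairwise score differences, and show that the list length affects the rate. We share their pairwise viewpoint. Both papers assume independent reports. Our chunks partition a fixed population and report counts, and the fixed totals are essential to the exponent for $r>k$.

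### 2.3 Concentration for Random Partitions

We use the comparison theorem of Hoeffding (1963, Theorem 4): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Across chunks we use a case of the symmetric-group inequalities of Barthe et al. (2011), which extend Carlen et al. (2006). That inequality and its semigroup proof are theirs, and we include the proof for completeness. Our lower bounds use the standard change-of-measure method.

## 3 Large-Scale Top-$k$ Preservation

### 3.1 Fixed-Taxonomy Model

A population has $N$ items, of which $N_l=Np_l$ belong to category $l$. We assume $1\le k\le r<C$ and $\Delta=p_k-p_{k+1}>0$, so $T_k=\{1,\dots,k\}$. For $r=C$, recovery is exact.

The items are partitioned uniformly at random into $B$ chunks $X_1,\dots,X_B$ of sizes $n_b\in\{n,n+1\}$. Let $n_{\max}$ be the largest size. Chunk $b$ has counts $A_b(l)$ and retains a set $H_b$ of $r$ categories with the largest counts. The reducer returns the $k$ categories with the largest values of

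$$
\widehat S(l)=\sum_{b=1}^B A_b(l)\,\mathbf 1[l\in H_b].
$$

Under a *fixed order*, all chunks break ties by the same priority order on categories. Under *random ties*, each chunk draws an independent uniform priority order. The reducer's own tie rule is immaterial to our results.

### 3.2 An Explicit Bound

For $i\le k$, define

$$
\varepsilon_i=\sum_{l>r}\Big(1-(\sqrt{p_i}-\sqrt{p_l})^2\Big)^n,
\qquad
m_i=\Big\lceil\frac{(r+1)N(p_i-p_{k+1})}{n_{\max}}\Big\rceil .
$$

**Theorem 1 (Explicit preservation).** *For every tie rule,*

$$
\Pr(\widehat T_k\ne T_k)\le\sum_{i=1}^k\min\Big\{\frac{B\varepsilon_i}{m_i},\ \Big(\frac{eB\varepsilon_i}{m_i}\Big)^{m_i/2}\Big\}.
$$

*The right side never exceeds the right side of (1).*

Here $\varepsilon_i$ bounds the chance that one chunk drops category $i$, and $m_i$ is the number of drops needed to displace it. Appendix A gives the proof.

### 3.3 Worst-Case Exponents

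When chunks are too small to resolve the gap, drops are common and Theorem 1 may be uninformative. The next two theorems cover that regime as well. Put

$$
\Psi=
\begin{cases}
N\Delta^2, & r=k,\\[2pt]
N\Delta^2\Big(\Delta+\sqrt{\dfrac{\ln n}{n}}\Big), & r>k.
\end{cases}
$$

**Theorem 2 (Preservation from all chunks).** *For every $\rho\in(0,1)$ there are $c,K>0$, depending only on $\rho$, with the following property. Let $n\ge2$, $B\ge1$, $k\le r<C$ and $p_k\ge\rho$. If ties are random, or if the tie rule is arbitrary and $\Delta\ge K/n$, then*

$$
\Pr(\widehat T_k\ne T_k)\le Ke^{-c\Psi}.
$$

**Theorem 3 (Matching lower bound).** *For every $k\le r$ there are $c,K>0$, depending only on $r$, with the following property. Let $n\ge K$, $N=Bn$ and $0<\Delta\le c$. Assume $B\ge K$ if $r=k$, and $B\ge\min\{1/\Delta,\sqrt{n\ln n}\}$ if $r>k$. Under random ties or any fixed order, some population with $r+1$ categories, $p_k\ge1/(4r)$ and gap at least $\Delta$ has*

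$$
\Pr(\widehat T_k\ne T_k)\ge c\,e^{-K\Psi}.
$$

Appendices B and C give the proofs. An informal calculation suggests where the rate for $r>k$ comes from. Suppose two nearly tied categories are each dropped with small probability $\epsilon$. The population totals are fixed, so the drops supply all the noise, with variance about $\epsilon n^2$ per chunk. The leader's advantage per chunk is about $n\Delta\,(1+\epsilon\sqrt{n\ln(1/\epsilon)})$. The ratio of squared advantage to variance is smallest near $\epsilon=1/\sqrt{n\ln n}$. This regime of rare drops cannot occur when $r=k$.

### 3.4 Retention Budgets and Ties

**Corollary 4 (One extra candidate).** *Fix $k$, and use random ties or a fixed order. For all large $n$, there is a population with $N=n^2$ on which $r=k$ fails with probability at most $K\exp(-cn^{2/5})$, while $r=k+1$ fails with probability at least $c$. The constants depend only on $k$.*

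**Proof.** Apply Theorem 3 with $r=k+1$, $B=n$ and $\Delta=n^{-4/5}$, for which $\Psi\to0$. Apply Theorem 2 with $r=k$ to the resulting population. ∎

The condition $\Delta\ge K/n$ in Theorem 2 has the correct order. Appendix D proves the following.

**Proposition 5 (Fixed ties).** *Let $k=r=1$ and $C=2$. Let all chunks have the same even size $n$, and let ties go to category 2. For any fixed rational $\Delta\in(0,1/(5n)]$, the recovery probability tends to zero as $B\to\infty$.*

## 4 Evaluation

We ask two questions about the controlled populations of Xie et al., which have $N=32{,}000$, $n=1{,}000$, $C=20$ and $k=5$. We run no new experiments.

### 4.1 RQ1: Can a Published Operating Point Be Certified?

Their separated population has $p_5\approx0.10315$, $p_6\approx0.04126$ and $p_7\approx0.03095$. At $r=5$, the term $i=5$ of (1) alone is about $70$.

In Theorem 1, the term $l=6$ of $\varepsilon_5$ is below $9\cdot10^{-7}$, and each of the other 14 terms is below $10^{-9}$. Hence $\varepsilon_i\le10^{-6}$ and $m_i\ge12$ for all $i\le5$. The failure probability is therefore at most

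$$
5\Big(\frac{32e\cdot10^{-6}}{12}\Big)^6<10^{-30}.
$$

### 4.2 RQ2: Is the Observed Dip an Isolated Effect?

Their narrow populations have near ties at ranks 5–8, and recovery dips at $r=8$. At that budget, they report that the four categories each lose about 3–6% of their counts in the narrowest population. This resembles the rare-drop regime behind Theorem 3. The resemblance is qualitative, but Corollary 4 proves that a reversal of this kind can be arbitrarily severe.

## 5 Discussion, Limitations, and Conclusion

Local truncation does not require any single chunk to identify the leaders. With $r=k$, the worst-case exponent grows as $N\Delta^2$. With $r>k$, rare drops can make the summed counts much less reliable. This penalty belongs to the summing reducer, which could recover the first rate by ignoring the extra candidates. It is also a worst-case statement, and a larger $r$ still helps on many populations.

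The constants in Theorems 2 and 3 are not explicit, so these theorems do not replace simulation for the narrow populations above. Theorem 2 assumes a lower bound on $p_k$, whereas Theorem 1 does not. We do not claim tightness when there are fewer chunks than Theorem 3 requires. Like (1), all our results concern fixed labels and exact counts, and exclude errors in discovering, assigning or merging categories.

## References

- C. Amiraz, R. Krauthgamer, and B. Nadler. Distributed sparse normal means estimation with sublinear communication. arXiv:2102.03060, 2021.
- F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. arXiv:0907.2858.
- E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006.
- E. Cohen, N. Grossaug, and H. Kaplan. Processing top-k queries from samples. *CoNEXT*, 2006.
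- R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *JCSS*, 66(4):614–656, 2003.
- N. Garg, L. Gelauff, S. Sakshuwong, and A. Goel. Who is in your top three? Optimizing learning in elections with many candidates. arXiv:1906.08160, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58(301):13–30, 1963.
- L. Hübschle-Schneider, P. Sanders, and I. Müller. Communication efficient algorithms for top-k selection problems. arXiv:1502.03942, 2015.
- M. Theobald, G. Weikum, and R. Schenkel. Top-k query evaluation with probabilistic guarantees. *VLDB*, 2004.
- J. Xie, Z. Li, R. Ding, B. Zhou, S. Han, and D. Zhang. Semantic atoms for scalable text analysis in data analytics in the era of LLM-based agents. arXiv:2610.34860, 2026.

## Appendix A: Concentration and the Explicit Bound

### A.1 Combining dependent chunks

A *chunk variable* for chunk $b$ is a function of $X_b$ and of auxiliary randomness that is independent across chunks and independent of the partition.

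**Lemma 6.** *Nonnegative chunk variables satisfy*

$$
\mathbb E\prod_b f_b^{1/2}\le\prod_b(\mathbb Ef_b)^{1/2}. \tag{2}
$$

*Consequently:*

*(a) If chunk variables satisfy $|Z_b|\le2n$ and $\mathbb EZ_b\ge\mu>0$, then $\Pr(\sum_bZ_b\le0)\le\exp(-B\mu^2/(16n^2))$.*

*(b) If each chunk has an event of probability at most $\epsilon$, then at least $m>0$ of these events occur with probability at most $\min\{B\epsilon/m,\ (eB\epsilon/m)^{m/2}\}$.*

**Proof.** By Jensen's inequality and approximation, assume that $f_b$ is a positive function of $X_b$ alone. Let $\mathcal Lf=\sum_\tau(f\circ\tau-f)$, where $\tau$ ranges over transpositions of two items. Then $v_b=e^{t\mathcal L}f_b$ is a positive function of $X_b$ that converges to $\mathbb Ef_b$ as $t\to\infty$. Put $\Phi=\prod_bv_b^{1/2}$. A transposition changes at most two chunks, so the arithmetic–geometric mean inequality gives

$$
\frac{d}{dt}\mathbb E\Phi
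=\sum_\tau\mathbb E\Big[\Phi\sum_b\frac12\Big(\frac{v_b\circ\tau}{v_b}-1\Big)\Big]
\ge\sum_\tau\mathbb E[\Phi\circ\tau-\Phi]=0 .
$$

This proves (2).

For (a), take $f_b=e^{-\lambda Z_b}$ with $\lambda=\mu/(4n^2)$. Hoeffding's lemma gives $\mathbb Ef_b\le e^{-\lambda\mu+2\lambda^2n^2}$, and Markov's inequality finishes the bound.

For (b), the first bound is Markov's inequality. The second is trivial if $m<B\epsilon$. Otherwise, let $f_b$ equal $t=m/(B\epsilon)$ on the event and $1$ elsewhere. Then (2) bounds the probability by $t^{-m/2}e^{Bt\epsilon/2}$. ∎

### A.2 Proof of Theorem 1

If a chunk drops $i\le k$, it retains some $l>r$ with $A_b(l)\ge A_b(i)$. For $t\ge1$, Hoeffding's comparison theorem gives

$$
\Pr(A_b(l)\ge A_b(i))\le\mathbb E\,t^{A_b(l)-A_b(i)}\le(1-p_i-p_l+p_lt+p_i/t)^{n_b}.
$$

Take $t=\sqrt{p_i/p_l}$, or let $t\to\infty$ if $p_l=0$. Summing over $l>r$ bounds the drop probability by $\varepsilon_i$.

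Failure implies $\widehat S(i)\le Np_{k+1}$ for some $i\le k$, so this category loses at least $N(p_i-p_{k+1})$ items. A drop loses at most $n_{\max}/(r+1)$ items, because $r$ other counts are at least as large. Hence at least $m_i$ chunks drop $i$, and Lemma 6(b) gives the bound.

Finally, for $l>r$,

$$
(\sqrt{p_i}-\sqrt{p_l})^2\ge\frac{(p_i-p_l)^2}{2(p_i+p_l)}\ge\frac{(p_i-p_{r+1})^2}{2}.
$$

Since $m_i\ge1$, the term $B\varepsilon_i/m_i$ is at most the $i$-th term of (1). ∎

## Appendix B: Proof of Theorem 2

Constants depend only on $\rho$. Unnumbered constants $c,K$ may change between occurrences, and $o(\cdot)$ is uniform as $n\to\infty$. We omit the chunk index when discussing one chunk, and write $L=\sqrt{n\ln n}$. Failure implies $\widehat S(i)\le\widehat S(j)$ for some $i\le k<j$, and $k\le1/\rho$.

Call a category *large* if $p_l\ge\rho/4$. There are at most $4/\rho$ large categories. Pack the others into at most $1+8/\rho$ groups, each of total support at most $\rho/4$. Hoeffding's inequality, applied to each large category and each group, gives for $i\le k$ and $0<t\le1$

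$$
\Pr\big(A(l)\ge A(i)-1\text{ for some }l\text{ with }p_l\le p_i-t\big)\le Ke^{-cnt^2}. \tag{3}
$$

### B.1 Few chunks or a large gap

Call a chunk *bad* if $A(l)\ge A(i)$ for some $i\le k<l$. By (3), this has probability at most $\epsilon=Ke^{-cn\Delta^2}$. Any other chunk retains all of $T_k$, and retains nothing else when $r=k$.

If $B\le32/\rho$, then $\Psi\le Kn\Delta^2$, and the union bound $B\epsilon$ suffices.

In general, failure needs at least $\phi B$ bad chunks. We may take $\phi=\Delta/2$, because a leader must lose $N\Delta$ items. For $r=k$ we may take $\phi=\rho/4$, because $m$ bad chunks leave $\widehat S(i)\ge\rho N-2nm$ and $\widehat S(j)\le2nm$.

Lemma 6(b) bounds the failure probability by $(e\epsilon/\phi)^{\phi B/2}$. For a sufficiently large $K_1$, this is at most $e^{-c\Psi}$ if $r=k$ and $n\Delta^2\ge K_1$, or if $r>k$ and $n\Delta^2\ge K_1\ln n$. We may therefore assume

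$$
B\ge32/\rho,\qquad
n\Delta^2\le\begin{cases}K_1,&r=k,\\K_1\ln n,&r>k.\end{cases} \tag{4}
$$

Then $N_l\ge8n$ for every large $l$, and $\Psi\le KB$. For $r>k$ we also have $\Psi\le KBL\Delta^2$. Until Section B.6, assume $n\ge n_0$ for a sufficiently large $n_0(\rho)$.

### B.2 Separating a leader from its rivals

Call $j>k$ a *contender* if $p_j\ge\rho/2$. Let $\mathcal G$ be the event that every large category and every group has count within $\rho n/20$ of its mean. Then $\Pr(\mathcal G^c)\le Ke^{-cn}$. On $\mathcal G$:

- members of $T_k$ have count at least $0.9\rho n$;
- contenders have count at least $0.45\rho n$;
- all other categories have count at most $0.6\rho n$;
- categories that are not large have count at most $\rho n/3$.

Condition on the sum of two large counts being a value possible on $\mathcal G$. Either count is then hypergeometric with variance at least $cn$, and Stirling's formula bounds its atoms by $K/\sqrt n$. Thus

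$$
\Pr(\mathcal G,\text{ and two large counts differ by at most }t)\le K(t+1)/\sqrt n. \tag{5}
$$

In the next lemma, categories are ranked by count and then by a uniform priority order, and $H$ is the resulting top $r$. If $A(l)\ge A(l')$, exchanging the counts and priorities of large categories $l,l'$ multiplies the probability of an outcome by

$$
\prod_{a=A(l')}^{A(l)-1}\frac{N_{l'}-a}{N_l-a}. \tag{6}
$$

**Lemma 7.** *There is a constant $K_2$ such that the following hold for $i\le k$.*

*(a) With probability at least $c$, the event $\mathcal G$ holds and $A(i)>A(l)$ for all $l>k$.*

*(b) Let $j$ be a contender with $p_j-p_{r+1}\le\gamma$, where $0\le\gamma\le\rho/4$. Suppose $q=e^{-K_2n\gamma^2}\ge n^{-1/16}$. With probability at least $cq$, the event $\mathcal G$ holds, $i\in H$, $j\notin H$, $A(i)-A(j)\ge cq\sqrt n$, and each of $A(i),A(j)$ differs from every other count by at least $3$.*

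**Proof.** In the setting of (b), we first show $\Pr(j\notin H)\ge cq$. The categories $1,\dots,r+1$ are large, so one of them, say $l$, is dropped with probability at least $1/(r+1)\ge\rho/4$. Also $p_j-p_l\le\gamma$. By Hoeffding's inequality, with probability at least $\rho/8$ we have both $l\notin H$ and $A(j)-A(l)\le2n\gamma+K\sqrt n$.

For such an outcome, either $j\notin H$ already, or exchanging $j$ and $l$ makes it so. The exchange is injective. By (6), it multiplies probability by at least

$$
\exp\big(-K\gamma(2n\gamma+K\sqrt n)\big)\ge c\,e^{-K_2n\gamma^2}.
$$

This proves the claim.

Now let $\mathcal E$ be the whole space in (a), and $\{j\notin H\}$ in (b). For an outcome in $\mathcal E\cap\mathcal G$, let $l$ be the highest-ranked member of $\{i,k+1,\dots,C\}$. It is large. It is also retained, because at most $k-1$ categories outrank it, so $l\ne j$ in (b).

Exchange $i$ and $l$. This preserves $\mathcal E$ and, by (6), does not decrease probability. The map is at most $(4/\rho)$-to-one, so

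$$
\Pr(\mathcal E,\ i\text{ outranks every }l>k)\ge\frac\rho4\big(\Pr(\mathcal E)-Ke^{-cn}\big).
$$

On this event $i\in H$. Remove $\mathcal G^c$ and the event in (5), with $t=0$ for (a) and with $t$ a sufficiently small multiple of $q\sqrt n$ for (b). ∎

Part (a) handles all $j>k$ that are not contenders at once. Under any tie rule, a chunk's contribution to $\widehat S(i)-\widehat S(j)$ is at least

$$
0.3\rho n\,\mathbf 1[\text{event in (a)}]-2n\,\mathbf 1[\mathcal G^c].
$$

This variable does not depend on $j$ and has mean at least $cn$. By Lemma 6(a), the probability that any such $j$ reaches $i$ is at most $e^{-cB}\le e^{-c'\Psi}$.

At most $2/\rho^2$ pairs remain. Fix $i\le k$ and a contender $j$, and put $g=p_i-p_j\ge\Delta$.

### B.3 A reflection that absorbs the tie rule

Set $\xi=0$ for random ties and $\xi=1$ for an arbitrary rule, so that $\xi\le n\Delta/K$ with $K$ as large as we wish. Define $\widetilde A$ from $A$ by

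$$
U=\widetilde A(i)=A(i)-\xi,\qquad V=\widetilde A(j)=A(j)+\xi,
$$

leaving the other counts unchanged. Let $\widetilde H$ be the top $r$ for $\widetilde A$ under a uniform priority order. This is the chunk's own order if $\xi=0$, and an auxiliary order otherwise. Put

$$
D=U-V,\qquad Z=U\mathbf 1[i\in\widetilde H]-V\mathbf 1[j\in\widetilde H].
$$

We have $i\in\widetilde H\Rightarrow i\in H$ and $j\in H\Rightarrow j\in\widetilde H$, where $H$ is now the actual retained set. Hence $\widehat S(i)-\widehat S(j)\ge\sum_bZ_b$.

An outcome $\omega$ consists of $\widetilde A$ and the priority order. Its probability $P(\omega)$ is proportional to $\prod_l\binom{N_l}{\widetilde A(l)+\xi_l}$, where $\xi_i=\xi$, $\xi_j=-\xi$, and the other $\xi_l$ vanish. Raising the $l$-th count from $a$ to $a+1$ multiplies its factor by

$$
u_l(a)=\frac{N_l-a-\xi_l}{a+1+\xi_l},
$$

which decreases in $a$. For large $l$ and $\rho n/8\le a\le n+1$,

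$$
\ln u_l(a)=\ln\frac{N_l-a}{a+1}+O(\xi/n). \tag{7}
$$

Let $\sigma$ exchange the shifted counts and the priorities of $i$ and $j$. It negates $D$ and $Z$, and preserves the event $\mathcal R=\{\min(U,V)\ge\rho n/8\}\supseteq\mathcal G$. In the range of (7),

$$
g\le\ln\frac{N_i-a}{N_j-a}\le Kg .
$$

For $\omega\in\mathcal R$ with $D\ge0$, it follows that

$$
e^{-KgD}\le\frac{P(\sigma\omega)}{P(\omega)}=\prod_{a=V}^{U-1}\frac{u_j(a)}{u_i(a)}\le e^{-gD/2}. \tag{8}
$$

If $\xi=0$, then (8) also holds outside $\mathcal R$.

Every variable $Y$ with $Y\circ\sigma=-Y$ and $|Y|\le2n$ satisfies

$$
|\mathbb E[Y;\mathcal R^c]|\le Kge^{-cn}. \tag{9}
$$

For $\xi=0$, pair $\omega$ with $\sigma\omega$ and use (8), which gives the bound $Kgn^2\Pr(\mathcal R^c)$. For $\xi=1$, use the bound $2n\Pr(\mathcal R^c)$ and $g\ge1/n$.

Set $\gamma=0$ if $r=k$. Otherwise set $\gamma=\alpha L/n$, where $K_2\alpha^2=1/16$.

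### B.4 Frequent drops

Suppose $p_j-p_{r+1}\le\gamma$. This always holds when $r=k$. On $\mathcal R\cap\{D>0\}$ we have $Z\ge0$. Pairing outcomes and using (8) and (9) gives

$$
\mathbb EZ\ge\mathbb E\big[Z(1-e^{-gD/2});\ \mathcal R,\ D>0\big]-Kge^{-cn}.
$$

On the event in Lemma 7(b), the shift changes no ranks. There $Z=U\ge cn$ and $D\ge cq\sqrt n$. Therefore

$$
\mathbb EZ\ge cnq^2\min\{1,g\sqrt n\},
$$

and Lemma 6(a) gives

$$
\Pr\Big(\sum_bZ_b\le0\Big)\le\exp\big(-cBq^4\min\{1,n\Delta^2\}\big).
$$

If $r=k$, then $q=1$, and (4) makes the exponent at least $c\Psi$. If $r>k$, then $q^4=n^{-1/4}$, and (4) makes it at least $cB\Delta^2n^{3/4}/\ln n\ge c\Psi$.

### B.5 Rare drops

Suppose $p_j-p_{r+1}>\gamma$, so that $k<j\le r$. Put $W=Z-D$. Then $W$ equals $0$, $V$, $-U$ or $-D$ according as $\widetilde H$ contains both of $i,j$, only $i$, only $j$, or neither.

The population is fixed, so $\sum_bD_b=Ng-2\xi B\ge Bng/2$. Let $\lambda=\beta\Delta L/n$, for a small constant $\beta$ chosen below. We will prove

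$$
\mathbb E\,e^{-\lambda W}\le1+o(\lambda ng). \tag{10}
$$

Given (10), inequality (2) completes this case:

$$
\Pr\Big(\sum_bZ_b\le0\Big)
\le\Pr\Big(\sum_bW_b\le-\frac{Bng}2\Big)
\le e^{-\lambda Bng/4+\lambda Bng/8}
\le e^{-\beta BL\Delta^2/8}.
$$

By (4), $e^{2\lambda n}\le n^{2\beta\sqrt{K_1}}$. We require this to be at most $n^{1/4}$, which also gives $\lambda e^{2\lambda n}\le g$. We split $\mathbb E[e^{-\lambda W}-1]$ into three parts. Outcomes with both categories retained contribute zero.

**Outside $\mathcal R$.** Use $e^y-1\le y+y^2e^{|y|}$ and (9). The contribution is at most

$$
K\lambda ge^{-cn}+K\lambda^2n^2e^{2\lambda n}e^{-cn}=o(\lambda ng).
$$

**Neither category retained, on $\mathcal R$.** Call this event $\mathcal N$. The lower bound in (8) gives $\mathbb E[D;\mathcal N]\le Kg\,\mathbb E[D^2;\mathcal N]$. The same exponential inequality therefore bounds the contribution by $K\lambda g\,\mathbb E[D^2;\mathcal N]$.

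On $\mathcal N$, some $l>r$ outranks $i$, and $p_i-p_l\ge g+\gamma$. Hoeffding's inequality gives $\mathbb ED^4\le K(n+n^2g^2)^2$. By Cauchy–Schwarz and (3),

$$
\mathbb E[D^2;\mathcal N]\le K(n+n^2g^2)e^{-cn(g+\gamma)^2}\le Kne^{-cn\gamma^2}=o(n).
$$

**Exactly one category retained, on $\mathcal R$.** Pair each $\omega$ retaining only $i$ with $\sigma\omega$. By (8), the pair contributes at most $P(\omega)\psi(\omega)$, where

$$
\psi=(1-e^{-\lambda V})(e^{\lambda V-gD/2}-1).
$$

Put $h=2\beta L$ and $\mu=\min\{1,\lambda n\}$. Since $\rho n/8\le V\le n$ and $gh/2\ge\lambda n$,

$$
\psi\le\mu^2e^{\lambda n}\ \text{ if }D<h,\qquad
\psi\le0\ \text{ if }D\ge h,\qquad
\psi\le-c\mu^2\ \text{ if }D\ge2h.
$$

Among these outcomes, let $\mathcal A$ be those with $D<h$ and $\mathcal A'$ those with $D\ge2h$. The total contribution is at most

$$
\mu^2\big(e^{\lambda n}\Pr(\mathcal A)-c\Pr(\mathcal A')\big). \tag{11}
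$$

We show that $\mathcal A$ is much less likely than $\mathcal A'$. Let $s=\lceil\beta_1L\rceil$, and require $\beta\le\beta_1/2$, so that $h\le s$.

For $\omega\in\mathcal A\cap\mathcal G$, some $l>r$ is retained, because $j\le r$ is dropped. Choose the least such $l$. It outranks $j$, so $\widetilde A(l)\ge V\ge0.45\rho n$ and $l$ is large. Keep the priorities and change the counts by

$$
(U,\ V,\ \widetilde A(l))\longmapsto(U+2s,\ V-s,\ \widetilde A(l)-s).
$$

Category $i$ stays retained, and every category that outranked $j$ still does. Since $D$ increases by $3s$, the image $\omega'$ lies in $\mathcal A'$. By monotonicity of $u_l$,

$$
\frac{P(\omega')}{P(\omega)}\ge\frac{\prod_{t=0}^{2s-1}u_i(U+t)}{\prod_{t=1}^su_j(V-t)\,u_l(V-t)} .
$$

All arguments lie in $[V-s,V+3s]$. By (7), replacing each factor $u_m(a)$ with $(N_m-V)/(V+1)$ changes its logarithm by $O(s/n)$. Since $N_i\ge N_j$ and $N_i-N_l\ge N\gamma$,

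$$
\ln\frac{P(\omega')}{P(\omega)}
\ge s\ln\frac{(N_i-V)^2}{(N_j-V)(N_l-V)}-\frac{K_3s^2}{n}
\ge s\gamma-\frac{K_3s^2}{n}.
$$

Choose $\beta_1=\alpha/(4K_3)$. The last expression is then at least $s\gamma/2\ge(\alpha\beta_1/2)\ln n$. The map is at most $(4/\rho)$-to-one, so

$$
\Pr(\mathcal A)\le Kn^{-\alpha\beta_1/2}\Pr(\mathcal A')+Ke^{-cn}.
$$

Finally, take $\beta$ small enough that also $e^{\lambda n}\le n^{\alpha\beta_1/4}$. Then (11) is at most $K\mu^2e^{\lambda n}e^{-cn}=o(\lambda ng)$. This proves (10).

### B.6 Bounded chunk size

Suppose $n<n_0$. Taking the theorem's constant $K\ge n_0$ leaves only random ties to consider. Here $\Psi\le KB\Delta^2$.

Fix $i\le k$. By (4), a chunk consists entirely of category $i$ with probability at least $c_1=(\rho/2)^{n_0}$. For every $j>k$, define $Z$ and $\sigma$ with $\xi=0$. When $D\ge0$,

$$
P(\sigma\omega)\le(N_j/N_i)^DP(\omega)\le e^{-\Delta D}P(\omega).
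$$

Pairing outcomes gives $\mathbb EZ\ge c_1(1-e^{-\Delta})$. Lemma 6(a) therefore gives the bound $e^{-cB\Delta^2}$ for each of the at most $4/c_1$ rivals with $p_j\ge c_1/4$.

Every other rival has $\widehat S(j)<c_1N/4$. Apply Lemma 6(a) to $n_b(\mathbf 1[A_b(i)=n_b]-c_1/4)$. This shows that $\widehat S(i)>c_1N/4$ except with probability $e^{-cB}$, and completes the proof. ∎

## Appendix C: Proof of Theorem 3

Constants now depend only on $r$. Write $i=k$, $j=k+1$, $U=A(i)$, $V=A(j)$ and $D=U-V$. Let $Z=U\mathbf 1[i\in H]-V\mathbf 1[j\in H]$. There are $r+1$ categories, so each chunk drops exactly one.

### C.1 Change of measure

Let $P$ be the law of a chunk with multinomial counts and a uniform priority order, and let $Q\ll P$. For $B$ independent chunks with category totals $N_l$, let $\mathcal E$ be the event that

$$
\sum_bZ_b<0,\qquad N_a\ge\frac N{4r},\qquad N_a-N_l\ge N\Delta\quad\text{for all }a\le k<l.
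$$

If $Q^{\otimes B}(\mathcal E)\ge1/2$, the data-processing inequality for relative entropy gives

$$
P^{\otimes B}(\mathcal E)\ge\tfrac14\exp\big(-2B\,\mathrm{KL}(Q\|P)\big). \tag{12}
$$

Under $P^{\otimes B}$, conditioning on the totals produces exactly a uniform partition of that population. Hence some admissible population has $\widehat S(i)<\widehat S(j)$, and therefore fails, with at least the probability in (12).

For a fixed order, relabel this population so that $i$ has the lowest priority and $j$ the highest. This can only decrease each $Z_b$. It thus suffices to treat random ties and to find $P,Q$ with $Q^{\otimes B}(\mathcal E)\ge1/2$ and $B\,\mathrm{KL}(Q\|P)\le K(\Psi+1)$.

Below, $\Lambda$ is a large constant, chosen after the constants in the estimates. The theorem's constants are chosen last, so that the parameter $y$ is small and $n$ is large.

### C.2 The case $r>k$

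Put $L=\sqrt{n\ln n}$ and

$$
y=\Lambda\max\{\Delta,(BL)^{-1/2}\},\qquad\epsilon=\max\{y,1/L\}.
$$

The hypothesis on $B$ gives $By^2/\epsilon=\min\{By,BLy^2\}\ge\Lambda$.

**The base law.** Let $P$ give probability $x+4y$ to each of categories $1,\dots,k$, probability $x$ to $j$, and probability $x-\gamma$ to each remaining category. Normalization determines $x$ from $\gamma\ge0$, and $x\ge1/(2r)$.

At $\gamma=0$, exchanging categories shows that $j$ is at least as likely to be dropped as any other, so $P(j\notin H)\ge1/(r+1)$. When $x-\gamma=0$, we have $P(j\notin H)\le(1-x)^n$. By continuity, we can choose $\gamma$ with $P(j\notin H)=\epsilon$.

We use a standard consequence of Hoeffding's lemma and Jensen's inequality. Conditioning a sum of $n$ independent terms, each with range of length $w$, on an event of probability $z$ changes its mean by at most $w\sqrt{n\ln(1/z)/2}$.

Let $\theta=\ln(1+4y/x)\le Ky$ and $\epsilon'=P(i\notin H)$. On $\{j\notin H\}$ we have $D\ge0$, and exchanging $i$ and $j$ multiplies probability by $e^{-\theta D}$. Thus $\epsilon'=\mathbb E_P[e^{-\theta D};j\notin H]$. Jensen's inequality and the conditioning bound give

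$$
\epsilon e^{-\kappa}\le\epsilon'\le\epsilon,\qquad\kappa=K(ny^2+Ly).
$$

The same exchange gives

$$
\mathbb E_PZ=4ny+\mathbb E_P[V(1-e^{-\theta D});j\notin H]\le4ny+n\epsilon\min\{1,\kappa\}\le K_4ny.
$$

The last step is immediate if $\epsilon=y$. Otherwise $y\le1/L$, so $\kappa\le KLy$ and $\epsilon\kappa\le Ky$.

**The changed law.** Let $R=P(\,\cdot\mid i\notin H)$, and set

$$
Q=(1-\eta)P+\eta R,\qquad\eta=4r(K_4+1)y.
$$

Passing from $P$ to $R$ changes each mean count by at most $\sqrt{n(\ln n+\kappa)/2}$. This is an arbitrarily small fraction of $n$ when $y$ is small and $n$ is large. Under $R$ we have $Z=-V$, so $\mathbb E_RZ\le-n/(4r)$. Consequently,

$$
\mathbb E_QZ\le-ny,\qquad|\mathbb E_QA(l)-\mathbb E_PA(l)|\le ny/2 .
$$

Moreover, $\operatorname{Var}_QA(l)\le n+\eta n^2$ and $\mathbb E_QZ^2\le\mathbb E_PD^2+(2\epsilon+\eta)n^2$. Both are at most $K\epsilon n^2$. By Chebyshev's inequality, all totals and $\sum_bZ_b$ lie strictly within $Ny$ of their means, except with probability $K\epsilon/(By^2)\le K/\Lambda$. For large $\Lambda$, this gives $Q^{\otimes B}(\mathcal E)\ge1/2$.

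**The cost.** The relative entropy of $Q$ from $P$ equals that of a Bernoulli variable with mean $\epsilon'+\eta(1-\epsilon')$ from one with mean $\epsilon'$.

- If $y\le1/L$, then $\kappa\le K$, and the chi-square bound gives $\mathrm{KL}(Q\|P)\le\eta^2/\epsilon'\le KLy^2$.
- If $y>1/L$, then $\mathrm{KL}(Q\|P)\le(\epsilon+\eta)\ln((\epsilon+\eta)/\epsilon')\le Ky(1+\kappa)\le K(ny^3+Ly^2)$.

If $y=\Lambda\Delta$, then $B(ny^3+Ly^2)\le\Lambda^3\Psi$. Otherwise the hypothesis forces $B\ge L$, and $B(ny^3+Ly^2)\le2\Lambda^3$. Inequality (12) completes this case.

### C.3 The case $r=k$

Put $x=1/(2k)$ and $y=\Lambda\max\{\Delta,N^{-1/2}\}$, and assume $B\ge\Lambda^2$. Let $P_t$ give probability $2x$ to each category before $i$, probability $x+t$ to $i$, and probability $x-t$ to $j$.

Choose $t_0=K_5/\sqrt n$, with $K_5\ge1$ large enough that Hoeffding's inequality gives $P_{-t_0}(i\in H)\le x/4$. Since $Z\le-V+2n\mathbf 1[i\in H]$, we get $\mathbb E_{P_{-t_0}}Z\le-nx/2$. Define

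$$
\eta=\min\{1,y/t_0\},\qquad t_1=3t_0+8\max\{y,t_0\},
$$

$$
P=P_0,\qquad Q=(1-\eta)P_0+\frac\eta4P_{t_1}+\frac{3\eta}4P_{-t_0}.
$$

Then $\mathbb E_QU=n(x+2y)$ and $\mathbb E_QV=n(x-2y)$. By symmetry $\mathbb E_{P_0}Z=0$. Since $t_1\le x/4$,

$$
\mathbb E_QZ\le\eta n\Big(\frac{x+t_1}4-\frac{3x}8\Big)\le-\frac{\eta nx}{16}.
$$

We have $\operatorname{Var}_QZ\le n^2$ and $\operatorname{Var}_QA(l)\le n+\eta n^2t_1^2\le K(n+n^2y^2)$. By Chebyshev's inequality, $\sum_bZ_b<0$ and all totals lie within $Ny$ of their means, except with probability at most

$$
K\Big(\frac1{B\eta^2}+\frac1{Ny^2}+\frac1B\Big)\le\frac K{\Lambda^2}.
$$

Thus $Q^{\otimes B}(\mathcal E)\ge1/2$ for large $\Lambda$.

Finally, $\mathrm{KL}(P_t\|P_0)\le2nt^2/x$ and $\chi^2(P_t\|P_0)\le e^{2nt^2/x}-1$. If $y\ge t_0$, convexity gives $\mathrm{KL}(Q\|P)\le Kny^2$. If $y<t_0$, then $\mathrm{KL}(Q\|P)\le\chi^2(Q\|P)\le K\eta^2\le Kny^2$. In both cases $B\,\mathrm{KL}(Q\|P)\le K\Lambda^2(N\Delta^2+1)$, and (12) applies. ∎

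## Appendix D: Proof of Proposition 5

Let $D=A(1)-A(2)$. A chunk contributes

$$
Z=\frac D2+\frac n2\big(\operatorname{sign}D-\mathbf 1[D=0]\big)
$$

to $\widehat S(1)-\widehat S(2)$. As $B\to\infty$, the law of $A(1)$ converges to $\mathrm{Bin}(n,(1+\Delta)/2)$.

Under this limit, Cauchy–Schwarz against $\mathrm{Bin}(n,1/2)$ gives

$$
\mathbb E\operatorname{sign}D\le\sqrt{(1+\Delta^2)^n-1}\le2\Delta\sqrt n.
$$

Also,

$$
\Pr(D=0)=\binom n{n/2}2^{-n}(1-\Delta^2)^{n/2}\ge\frac{1-n\Delta^2/2}{\sqrt{2n}}\ge\frac{0.69}{\sqrt n}.
$$

Since $\Delta\le1/(5n)$, the limiting mean of $Z$ is at most

$$
\frac n2\Big(3\Delta\sqrt n-\frac{0.69}{\sqrt n}\Big)\le-0.045\sqrt n.
$$

Lemma 6(a), applied to $-Z$, shows that $\widehat S(1)<\widehat S(2)$ with probability tending to one. ∎
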